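\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{1-Lipschitz Network Initialization Under Arbitrary Symmetric\\ Weight Distributions: The Optimal Decay Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost-Orthogonal-Layers (AOL) and SDP-based Lipschitz Layers (SLL) make a $d\times n$ weight matrix 1-Lipschitz by rescaling its columns. Juston et al.\ found that, under a Generalized Normal initialization, each such ReLU layer retains at most half of the signal variance. This paper determines how much the best symmetric IID initialization can retain. No moments are assumed, and the distribution may depend on the width. For AOL, and for SLL with any fixed scaling vector, the largest possible variance of the rescaled weights is asymptotically $1/(n+d)$. Over all diagonal rescalings, including those optimized after the weights are drawn, it is asymptotically $(1-e^{-n/d})/n$. The optimal retention per layer of a wide ReLU network is therefore $1/4$ in the first case and $(1-1/e)/2$ in the second. For each fixed symmetric distribution of finite variance, the AOL weight variance is shown to be asymptotically $1/(d+n\sqrt{2d/\pi})$, whatever the shape of the distribution. Residual SLL networks with such weights are shown to decay at depths of order $\sqrt d$.
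\end{abstract}

\section{Introduction}

A classifier with a known Lipschitz constant comes with a robustness certificate, since its output margin bounds from below the size of any successful adversarial perturbation \citep{Tsuzuku2018}. An inexpensive way to control this constant is to multiply each weight matrix by a diagonal matrix that makes it a contraction. Spectral Normalization \citep{Miyato2018}, Almost-Orthogonal-Layers (AOL) \citep{Prach2022} and SDP-based Lipschitz Layers (SLL) \citep{Araujo2023} all take this form.

The rescaling cancels the scale of the initial weights, which is the parameter that classical initialization schemes tune. \citet{Juston2025} pointed this out and estimated the variance of the rescaled weights for the Generalized Normal family. They concluded that a square ReLU network of depth $L$ retains at most a fraction $2^{-(L-1)}$ of its signal variance. This leaves several possible remedies. One could use sparse or heavy-tailed weights, adapt the distribution to the width, tune the SLL scaling vector, or compute the best diagonal rescaling outright. This article finds the limit of all of these, through the following contributions.

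\begin{itemize}
\item For AOL, and for SLL with any fixed scaling vector, the supremum of the weight variance over all symmetric distributions is $(1+o(1))/(n+d)$. Over all symmetric distributions and all diagonal rescalings, it is $(1+o(1))(1-e^{-n/d})/n$. This is the main result (Theorem~\ref{thm:main}).
\item Signals and gradients in wide ReLU networks therefore shrink, in mean square, by a factor of at most $1/4+o(1)$ per layer in the first case and $(1-1/e)/2+o(1)$ in the second. Both constants are optimal. Exponential decay persists for norm-preserving activations (Corollary~\ref{cor:decay}).
\item For every fixed symmetric distribution of finite variance, and in particular every Generalized Normal one, the sharp asymptotic AOL weight variance is obtained. At width $n$, the factor per ReLU layer is $(1+o(1))\sqrt{\pi/(8n)}$ (Theorem~\ref{thm:finite}).
\item The layer variance of the residual SLL block, left open by \citet{Juston2025}, is derived (Theorem~\ref{thm:res}).
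\end{itemize}

\section{Related Work}

Initialization by variance preservation goes back to \citet{Glorot2010} and, for ReLU networks, to \citet{He2015}. \citet{HaninRolnick2018} and \citet{Hanin2018} used the sign symmetry of the weights to make such recursions rigorous at finite width, and Section~\ref{sec:ff} adapts their argument. The loss of gradient norm in Lipschitz networks was studied by \citet{Anil2019}, who advocated norm-preserving activations such as MaxMin.

\citet{Araujo2023} described the rescaled layers through the single condition $W^TW\preceq T$ with $T$ diagonal. They also suggested choosing $T$ to minimize $\tr(I-T^{-1/2}W^TWT^{-1/2})$ under this condition. Theorem~\ref{thm:main}(b) covers that optimal choice.

The closest work is \citet{Juston2025}. For AOL with Generalized Normal weights, it gives the variance bound
\begin{equation}\label{eq:old}
\frac{1}{d+\kappa_\alpha(n-1)\sqrt d},
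\end{equation}
where $\kappa_\alpha$ depends on the shape and equals $1/2$, $2/\pi$ and $3/4$ for Laplace, Normal and Uniform weights. It also gives a closed formula for Normal weights. Both derivations replace the expectation of a ratio by a ratio of expectations, a step that is not used here. The follow-up \citet{Juston2026} treats Gaussian weights under the non-diagonal normalization $W(\alpha I+W^TW)^{-1/2}$, for which the variance of a square linear layer can be almost preserved. Theorem~\ref{thm:main}(b) shows that no diagonal column rescaling achieves this at large width.

Two ingredients come from other fields. The quadratic objective in Section~\ref{sec:any} is the Frobenius measure of frame scalability of \citet{Chen2015}. Inequality \eqref{eq:border} is the feasibility condition for reduced-form auctions \citep{MaskinRiley1984,Matthews1984,Border1991}, which is used in the majorization form of \citet{HartReny2015}.

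\section{Feed Forward Variance at Finite Width}\label{sec:ff}

Let $W\in\R^{d\times n}$ have IID entries $w_{ki}$ with a distribution $\mu$ that is symmetric about zero. Write $w_i$ for its columns and $G=W^TW$. A \emph{rescaling} is a measurable rule that assigns to $W$ a nonnegative diagonal matrix $D$ such that $\bar W=WD$ has operator norm at most one. The SLL rescaling \citep[Theorems 1 and 3]{Araujo2023} is
\begin{equation}\label{eq:sll}
D_{ii}=T_{ii}^{-1/2},\qquad T_{ii}=\sum_{j=1}^n|G_{ij}|\frac{q_j}{q_i},\qquad q_1,\dots,q_n>0,
\end{equation}
with $D_{ii}=0$ if $w_i=0$. The vector $q$ is \emph{fixed} if it is deterministic. AOL is the case $q=\one$. The quantity of interest is
\begin{equation}\label{eq:v}
v=\frac{\E\|\bar W\|_F^2}{nd}=\frac1{nd}\,\E\sum_{i=1}^nc_i,\qquad c_i=D_{ii}^2\|w_i\|^2\in[0,1].
\end{equation}
Since $\bar W$ is a contraction, $v\le1/\max(n,d)$.

Call a rescaling \emph{regular} if $D$ depends only on $G$ and does not change when columns of $W$ change sign. Examples are Spectral Normalization, SLL with fixed $q$, and SLL with $q_i=1/\|w_i\|$. For a regular rescaling, the entries of $\bar W$ are centered and $v$ is their average variance. For AOL, every entry has variance $v$.

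For a deterministic input $x$, the network is
\[
y_1=\bar W_1x+b_1,\qquad y_l=\bar W_l\,\sigma(y_{l-1})+b_l\quad(l\ge2),
\]
under the following assumptions:
\begin{itemize}
\item $W_l\in\R^{d_l\times n_l}$, where $n_l=d_{l-1}$, has symmetric IID entries and a regular rescaling, with weight variance $v_l$.
\item $b_l$ has symmetric IID entries of variance $\nu_l<\infty$.
\item All the matrices $W_l$ and vectors $b_l$ are independent.
\end{itemize}
Let $J_l=\partial y_l/\partial x$, computed by the chain rule with $\sigma'(0)=0$ for the ReLU, and let $x'$ be a second input. Set
\[
V_l=\frac{\E\|y_l\|^2}{d_l},\qquad \Gamma_l=\frac{\E\|J_l\|_F^2}{d_l},\qquad \Delta_l=\frac{\E\|y_l(x)-y_l(x')\|^2}{d_l}.
\]

\begin{theorem}\label{thm:rec}
If $\sigma$ is the ReLU and $l\ge2$, then
\[
V_l=\frac{n_lv_l}2V_{l-1}+\nu_l,\qquad \Gamma_l\le\frac{n_lv_l}2\Gamma_{l-1},\qquad \Delta_l\le\frac{n_lv_l}2\Delta_{l-1}.
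\]
The second relation is an equality if the biases have no atoms. If $\sigma$ is any 1-Lipschitz scalar activation, or MaxMin, then $\Delta_l\le n_lv_l\Delta_{l-1}$.
\end{theorem}

\begin{proof}
Changing column signs shows that $\E[\bar W_l^T\bar W_l]=\diag(\E c_i)$. Let $Z$ be a random vector or matrix, independent of $W_l$, whose $n_l$ rows all have expected squared norm $z$. Then
\begin{equation}\label{eq:step}
\E\|\bar W_lZ\|_F^2/d_l=n_lv_lz.
\end{equation}
A signed permutation of the rows of $(W_{l-1},b_{l-1})$ preserves their distribution and the rescaling. It acts by the same signed permutation on the rows of $(y_{l-1}(x),y_{l-1}(x'),J_{l-1})$. These rows are therefore identically distributed, and each row $(a,a',g)$ has the same distribution as its negative. For the ReLU,
\begin{gather*}
\sigma(a)^2+\sigma(-a)^2=a^2,\qquad \sigma'(a)^2+\sigma'(-a)^2=\one_{a\ne0},\\
(\sigma(a)-\sigma(a'))^2+(\sigma(-a)-\sigma(-a'))^2\le(a-a')^2.
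\end{gather*}
The three relations follow from \eqref{eq:step} with $Z$ equal to $\sigma(y_{l-1})$, to $\diag(\sigma'(y_{l-1}))J_{l-1}$, and to $\sigma(y_{l-1}(x))-\sigma(y_{l-1}(x'))$.

For the other activations, the coordinates of the last vector still have equal second moments. For MaxMin, which sorts consecutive pairs, this uses $\max(-a,-b)=-\min(a,b)$. The Lipschitz property bounds the common value by $\Delta_{l-1}$.
\end{proof}

\section{Optimal Transformed Weight Variance}

By Theorem~\ref{thm:rec}, the slowest decay is obtained by maximizing $v$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\mu$ range over all symmetric distributions on $\R$. The lower bounds below hold for all $n,d\ge1$, and the upper bounds for $d\ge3$.
\begin{enumerate}
\item[(a)] For SLL with any fixed $q$, and in particular for AOL,
\[
\frac1{n+d-1}\le\sup_\mu v\le\frac1{n+d-1}+d^{-1/9}\left(\frac{2(1+\log n)}n+\frac{10+2n/d}d\right).
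\]
\item[(b)] With $D$ ranging over all rescalings, regular or not,
\[
\frac{1-(1-1/d)^n}n\le\sup_{\mu,D}v\le\frac{1-(1-1/d)^n}n+\frac{4\sqrt n}{d^2}.
\]
The lower bound already holds for SLL with $q_i=1/\|w_i\|$.
\end{enumerate}
As $n+d\to\infty$, uniformly in the aspect ratio and in $q$, the two suprema are respectively
\begin{equation}\label{eq:asymp}
\frac{1+o(1)}{n+d}\qquad\text{and}\qquad(1+o(1))\frac{1-e^{-n/d}}n.
\end{equation}
\end{theorem}

Some error term is necessary in (a): for $n=d=2$ and entries $\pm1$, AOL has $v=3/8>1/3$.

The proof occupies Sections~\ref{sec:fixed}--\ref{sec:lower} and uses the following notation. Let $u_i=w_i/\|w_i\|$. If $w_i=0$, so that $c_i=0$, let $u_i$ be an independent, uniformly random signed coordinate vector. The $u_i$ are independent, and their distributions are invariant under signed permutations. Hence the numbers $p_{ki}=u_{ki}^2$, which sum to one over $k$, satisfy
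\begin{equation}\label{eq:mom}
\E p_{ki}=\frac1d,\qquad \E p_{ki}^2\le\frac1d,\qquad \E p_{ki}p_{li}\le\frac1{d(d-1)}\quad(k\ne l).
\end{equation}
All of this remains true conditionally on the column norms. Put $A_{ij}=|\langle u_i,u_j\rangle|$. For the SLL rescaling and $w_i\ne0$, definition \eqref{eq:sll} becomes
\begin{equation}\label{eq:c}
c_i=\frac{r_i}{\sum_jA_{ij}r_j},\qquad r_j=q_j\|w_j\|.
\end{equation}

\subsection{Upper bound for a fixed scaling vector}\label{sec:fixed}

Let $q$ be fixed and $\delta=d^{-1/9}$, so that $\delta^2>2/d$ for $d\ge3$. Split each column into its large and small entries by setting
\[
H_i=\{k:|w_{ki}|>\delta\|w_i\|\},\qquad \phi_i=\sum_{k\notin H_i}p_{ki}.
\]
Note that $|H_i|\le\delta^{-2}$. The small entries will be shown to contribute little to $\sum_ic_i$, because they make a column overlap with many others. A large entry will be shown to contribute at most the product of its share of its column and its share of its row.

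\begin{lemma}[Small entries]\label{lem:small}
$\E\sum_ic_i\phi_i\le2\delta d(1+\log n)$.
\end{lemma}

\begin{proof}
Condition on the column norms and relabel so that $r_1\ge\dots\ge r_n$. Fix $i$ with $w_i\ne0$, condition also on $u_i$, and assume $\phi_i>0$. For $j<i$ let $\xi=\sum_{k\notin H_i}u_{ki}u_{kj}$. By sign symmetry and \eqref{eq:mom},
\[
\E\xi^2=\frac{\phi_i}d,\qquad \E\xi^4\le\frac{\delta^2\phi_i}d+\frac{3\phi_i^2}{d(d-1)}\le\frac{4\delta^2\phi_i}d.
\]
Averaging over the signs of $u_{kj}$ for $k\in H_i$ gives $\E A_{ij}\ge\E|\xi|$. H\"older's inequality then gives
\[
\E A_{ij}\ge\frac{(\E\xi^2)^{3/2}}{(\E\xi^4)^{1/2}}\ge\lambda:=\frac{\phi_i}{2\delta d}\in(0,1].
\]
The variables $A_{ij}$, $j<i$, are independent and lie in $[0,1]$. By convexity, $t^{A_{ij}}\le1-A_{ij}(1-t)$ for $0<t\le1$. Using \eqref{eq:c} and the integral formula for negative moments \citep{Chao1972},
\[
\E c_i\le\E\frac1{1+\sum_{j<i}A_{ij}}=\int_0^1\prod_{j<i}\E t^{A_{ij}}\,dt\le\int_0^1(1-\lambda(1-t))^{i-1}dt\le\frac1{i\lambda}.
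\]
The conditional expectation of $c_i\phi_i$ is thus at most $2\delta d/i$. Summing over $i$ proves the lemma.
\end{proof}

Write $w_{ki}=\varepsilon_{ki}Q(U_{ki})$, where $Q$ is the nondecreasing quantile function of $|w_{11}|$, the $U_{ki}$ are uniform on $[0,1]$, the $\varepsilon_{ki}$ are uniform signs, and all are independent. Let $\theta=2/(\delta^2d)<1$. Call the entry $(k,i)$ \emph{marked} if $U_{ki}>1-\theta$, and let $B_{ki}$ be the indicator of this event. With $0/0=0$, the column and row shares are
\[
a_{ki}=\frac{w_{ki}^2\one_{k\in H_i}}{\sum_{l\in H_i}w_{li}^2},\qquad s_{ki}=\frac{q_i|w_{ki}|B_{ki}}{\sum_jq_j|w_{kj}|B_{kj}}.
\]

\begin{lemma}[Large entries]\label{lem:large}
For each $i$, the inequality $c_i(1-\phi_i)\le\sum_ka_{ki}s_{ki}$ fails with probability at most $\delta(10+2n/d)$.
\end{lemma}

\begin{proof}
Write $H=H_i$. Throughout this proof, $j$ ranges over the indices different from $i$. Decompose
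\[
G_{ij}=X_j+Z_j,\qquad X_j=\sum_{k\in H}w_{ki}w_{kj}B_{kj}.
\]
Let $\mathcal N$ be the set of columns $j$ that have a marked entry in the rows $H$. Consider three events:
\begin{itemize}
\item[$E_1$:] every entry $(k,i)$ with $k\in H$ is marked;
\item[$E_2$:] no column $j$ has two marked entries in the rows $H$;
\item[$E_3$:] $\sum_{j\in\mathcal N}q_j|Z_j|\le\sum_{j\notin\mathcal N}q_j|Z_j|$.
\end{itemize}
If $E_1$ fails, then every marked entry of column $i$ lies in $H$, because $Q$ is nondecreasing. The number of marks in that column is binomial with mean $2\delta^{-2}$, and it is then at most $\delta^{-2}$. Chebyshev's inequality gives $\Prob(E_1^c)\le2\delta^2$.

For the other two events, condition on column $i$. A union bound gives
\[
\Prob(E_2^c)\le\frac{n|H|^2\theta^2}2\le\frac{2n}{\delta^8d^2}=\frac{2n\delta}d.
\]

For $E_3$, let $\eta_{kj}$ be new independent variables distributed as an entry conditioned to be unmarked. This distribution is symmetric. Put
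\[
Z_j^\pm=Z_j\pm\sum_{k\in H}w_{ki}\eta_{kj}B_{kj}.
\]
Thus $Z_j^\pm$ is the value of $G_{ij}$ after each marked entry of column $j$ in the rows $H$ is replaced by $\pm\eta_{kj}$. After the replacement, an entry has the same distribution whether or not it was marked. For each choice of sign, the family $(Z_j^\pm)_j$ is therefore independent of $\mathcal N$. Since $\Prob(j\in\mathcal N)\le|H|\theta$, Markov's inequality, applied conditionally on this family, gives
\[
\Prob\Big(\sum_{j\in\mathcal N}q_j|Z_j^\pm|>\frac12\sum_jq_j|Z_j^\pm|\Big)\le2|H|\theta.
\]
Moreover, $Z_j^\pm=Z_j$ for $j\notin\mathcal N$, and $|Z_j|\le(|Z_j^+|+|Z_j^-|)/2$ for all $j$. So $E_3$ holds when neither of these two exceptional events occurs, and $\Prob(E_3^c)\le4|H|\theta\le8\delta^5$. The three failure probabilities sum to at most $\delta(10+2n/d)$.

Suppose now that all three events hold. If $H$ is empty, then $\phi_i=1$ and there is nothing to prove. Otherwise, $E_3$ and then $E_2$ give
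\[
\sum_jq_j|G_{ij}|\ge\sum_{j\in\mathcal N}q_j(|X_j|-|Z_j|)+\sum_{j\notin\mathcal N}q_j|Z_j|\ge\sum_jq_j|X_j|=\sum_{k\in H}|w_{ki}|\sum_jq_j|w_{kj}|B_{kj}.
\]
Add $q_iG_{ii}\ge q_i\sum_{k\in H}w_{ki}^2$ and divide by $q_i$. By $E_1$, the result reads $T_{ii}\ge\sum_{k\in H}w_{ki}^2/s_{ki}$. The inequality between harmonic and arithmetic means now yields
\[
c_i(1-\phi_i)=\frac{\sum_{k\in H}w_{ki}^2}{T_{ii}}\le\Big(\sum_{k\in H}\frac{a_{ki}}{s_{ki}}\Big)^{-1}\le\sum_{k\in H}a_{ki}s_{ki}.\qedhere
\]
\end{proof}

The last step uses two classical facts about nonnegative functions on $[0,1]$ \citep[Chapter 2]{Bennett1988}. The Hardy--Littlewood inequality states that $\int fg\le\int f^*g^*$, where $^*$ denotes the nonincreasing rearrangement. Hardy's lemma states that if $\int_0^tf_1\le\int_0^tf_2$ for all $t$ and $g$ is nonincreasing, then $\int f_1g\le\int f_2g$.

\begin{lemma}[Row and column shares]\label{lem:share}
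$\E\sum_{k,i}a_{ki}s_{ki}\le nd/(n+d-1)$.
\end{lemma}

\begin{proof}
The share $a_{ki}$ is a function of column $i$ of $U$, and $s_{ki}$ is a function of row $k$. They are therefore independent given $U_{ki}$. The function $f_k(t)=\E[a_{ki}\mid U_{ki}=t]$ does not depend on $i$, and $g_i(t)=\E[s_{ki}\mid U_{ki}=t]$ does not depend on $k$. With $f=\sum_kf_k$ and $g=\sum_ig_i$, the expectation to be bounded equals $\int_0^1fg$.

Since $\sum_ka_{ki}\le1$, every set $S\subseteq[0,1]$ of measure $t$ satisfies
\begin{equation}\label{eq:border}
\int_Sf=\E\sum_ka_{ki}\one_{U_{ki}\in S}\le\Prob(U_{ki}\in S\text{ for some }k)=1-(1-t)^d.
\end{equation}
Hence $\int_0^tf^*\le\int_0^td\,(1-z)^{d-1}\,dz$. In the same way, $\int_0^tg^*\le\int_0^tn(1-z)^{n-1}\,dz$. The Hardy--Littlewood inequality and two applications of Hardy's lemma give
\[
\int_0^1fg\le nd\int_0^1(1-z)^{n+d-2}\,dz=\frac{nd}{n+d-1}.\qedhere
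\]
\end{proof}

Since $c_i(1-\phi_i)\le1$ always holds, the three lemmas combine to give
\[
\E\sum_ic_i\le\frac{nd}{n+d-1}+2\delta d(1+\log n)+n\delta(10+2n/d).
\]
Division by $nd$ proves the upper bound in Theorem~\ref{thm:main}(a).

\subsection{Upper bound for an arbitrary rescaling}\label{sec:any}

The vector $c\in[0,1]^n$ may now depend on $W$ in any way, subject to
\[
P:=\bar W\bar W^T=\sum_ic_iu_iu_i^T\preceq I.
\]
Let $K_{ij}=\langle u_i,u_j\rangle^2$. The matrix $K$ is positive semidefinite, being the Gram matrix of the $u_iu_i^T$. Since $\tr P^2\le\tr P$,
\begin{equation}\label{eq:relax}
\sum_ic_i\le2\tr P-\tr P^2=2\cdot\one^Tc-c^TKc.
\end{equation}

Given the array $p=(p_{ki})$, the signs of the $u_{ki}$ may be taken independent and uniform. The matrix $K^0=\E[K\mid p]$ is positive semidefinite, with $K^0_{ii}=1$ and $K^0_{ij}=\sum_kp_{ki}p_{kj}$ for $i\ne j$. Let $c^*$ be the maximizer of least norm of the concave function
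\[
F(z)=2\cdot\one^Tz-z^TK^0z,\qquad z\in[0,1]^n.
\]
It depends only on $p$. Put $R=K-K^0$. From \eqref{eq:relax} and $(c-c^*)^TK(c-c^*)\ge0$,
\begin{align}
\sum_ic_i&\le2\cdot\one^Tc-2c^TKc^*+c^{*T}Kc^*\nonumber\\
&=F(c^*)+\nabla F(c^*)^T(c-c^*)+(c^*-2c)^TRc^*\nonumber\\
&\le F(c^*)+2\|Rc^*\|_1.\label{eq:cert}
\end{align}
The last step uses the optimality of $c^*$ and $|c_i^*-2c_i|\le2$. The right-hand side no longer involves the rescaling.

To bound the first term, assign to each column $i$ a random row $\pi(i)$, independently given $p$, with $\Prob(\pi(i)=k\mid p)=p_{ki}$. Then $K^0_{ij}=\Prob(\pi(i)=\pi(j)\mid p)$ for all $i$ and $j$, including $i=j$. With $m_k=\sum_{i:\pi(i)=k}c_i^*$, and since $2m-m^2\le1$,
\[
F(c^*)=\E\Big[\sum_k(2m_k-m_k^2)\,\Big|\,p\Big]\le\E\big[\,|\{\pi(1),\dots,\pi(n)\}|\;\big|\;p\big].
\]
Unconditionally, the $\pi(i)$ are independent and uniform on $\{1,\dots,d\}$. Thus $\E F(c^*)\le d(1-(1-1/d)^n)$.

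For the second term, $R_{ii}=0$ and $R_{ij}=2\sum_{k<l}u_{ki}u_{li}u_{kj}u_{lj}$ for $j\ne i$. Given $p$ and $u_i$, these variables are centered and independent over $j$, with variances $2\sum_{k\ne l}p_{ki}p_{li}p_{kj}p_{lj}$. By $0\le c_j^*\le1$ and \eqref{eq:mom},
\[
\E(Rc^*)_i^2\le\sum_{j\ne i}\E R_{ij}^2\le\frac{2(n-1)}{d(d-1)}\le\frac{4n}{d^2}.
\]
Taking expectations in \eqref{eq:cert} gives $\E\sum_ic_i\le d(1-(1-1/d)^n)+4n^{3/2}/d$. This is the upper bound in Theorem~\ref{thm:main}(b).

\subsection{Lower bounds}\label{sec:lower}

One family of bounded distributions gives both lower bounds. Fix $n$ and $d$, let the $\tau_{ki}$ be IID uniform on $[0,1]$ and independent of the signs $\varepsilon_{ki}$, and take
\[
w_{ki}=\varepsilon_{ki}\exp(-e^{t\tau_{ki}}),\qquad t\to\infty.
\]
All entries have modulus at most one, and $\tau_{lj}>\tau_{ki}$ implies $|w_{lj}|/w_{ki}^2\to0$.

For (a), suppose that $\tau_{ki}$ is the smallest value in both its row and its column. For every $(l,j)\ne(k,i)$, one of $\tau_{li}$ and $\tau_{lj}$ exceeds $\tau_{ki}$: the first if $l\ne k$, and the second otherwise. Hence $|w_{li}w_{lj}|/w_{ki}^2\to0$. For fixed $q$, it follows that $T_{ii}/w_{ki}^2\to1$ and $c_i\to1$. Each entry has this property with probability $1/(n+d-1)$, and such entries lie in distinct columns. Fatou's lemma gives $\liminf_t\E\sum_ic_i\ge nd/(n+d-1)$.

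For (b), take $q_i=1/\|w_i\|$, so that $c_i=1/\sum_jA_{ij}$ by \eqref{eq:c}. Let $k(i)$ be the row that minimizes $\tau_{ki}$. Then $A_{ij}\to\one_{k(i)=k(j)}$, so $\sum_ic_i$ tends to the number of distinct values of $k(i)$. The $k(i)$ are independent and uniform, and therefore $\E\sum_ic_i\to d(1-(1-1/d)^n)$.

It remains to prove \eqref{eq:asymp}, for which it suffices to treat sequences with $n/d\to\gamma\in[0,\infty]$. If $0<\gamma<\infty$, the error terms in (a) and (b) are $o(1/n)$. If $\gamma$ is $0$ or $\infty$, both suprema lie between $1/(n+d-1)$ and $1/\max(n,d)$, and these two numbers are asymptotic to both expressions in \eqref{eq:asymp}. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Complete Forward and Backward Propagation}

\begin{corollary}\label{cor:decay}
For every $\epsilon>0$ there is an $N$, depending only on $\epsilon$, with the following property. For every network of Section~\ref{sec:ff} with $d_1,\dots,d_L\ge N$, the product $\Pi=\prod_{l=2}^L(n_lv_l/2)$ satisfies
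\begin{align*}
\Pi&\le\Big(\frac{d_1}{d_L}\Big)^{1/2}\Big(\frac14+\epsilon\Big)^{L-1}&&\text{for AOL, or SLL with fixed $q$},\\
\Pi&\le\Big(\frac{d_1}{d_L}\Big)^{1/(e-1)}\Big(\frac{1-1/e}2+\epsilon\Big)^{L-1}&&\text{for all regular rescalings}.
\end{align*}
Neither $1/4$ nor $(1-1/e)/2$ can be lowered. For the ReLU, $\Gamma_L\le\Pi\,\Gamma_1$ and $\Delta_L\le\Pi\,\Delta_1$, and $V_L=\Pi\,V_1$ when the biases vanish. For any 1-Lipschitz scalar activation, or MaxMin, $\Delta_L\le2^{L-1}\Pi\,\Delta_1$.
\end{corollary}

\begin{proof}
Let $\gamma=d_{l-1}/d_l$. By \eqref{eq:asymp}, and up to a factor that tends to one as $N\to\infty$, $n_lv_l$ is at most
\[
\frac\gamma{1+\gamma}\le\frac{\gamma^{1/2}}2,\qquad\text{respectively}\qquad1-e^{-\gamma}\le(1-1/e)\,\gamma^{1/(e-1)}.
\]
The second inequality is the tangent bound at $s=0$ for $s\mapsto\log(1-\exp(-e^s))$. This function is concave, since its derivative is $\gamma/(e^\gamma-1)$ at $\gamma=e^s$. The powers of $\gamma$ telescope over the layers, which gives the bounds on $\Pi$. Optimality follows from the lower bounds of Theorem~\ref{thm:main} at constant width, and the remaining claims from Theorem~\ref{thm:rec}.
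\end{proof}

The row symmetry gives $\E[J_LJ_L^T]=\Gamma_LI$. A deterministic output gradient $g$ thus reaches the input with mean squared norm $\Gamma_L\|g\|^2$. Biases can keep $V_L$ away from zero, but they do not enter the bounds on $\Gamma_L$ and $\Delta_L$.

The exponent $1/9$ in Theorem~\ref{thm:main}(a) has not been optimized, and that bound is informative only at very large widths. Part (b) is effective at practical sizes. At the width $8192$ simulated by \citet{Juston2025}, it gives $nv/2<0.34$ for every symmetric distribution and every rescaling.

\section{Finite Variance Initialization}

The extremal distributions of Section~\ref{sec:lower} are chosen after the width. A fixed distribution of finite variance, such as a Generalized Normal one, decays much faster and at a universal rate.

\begin{theorem}\label{thm:finite}
Let $\mu$ be a fixed symmetric distribution with finite, nonzero variance. For AOL, as $d\to\infty$ and uniformly in $n\ge1$,
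\[
v=\frac{1+o(1)}{d+n\sqrt{2d/\pi}}.
\]
\end{theorem}

\begin{proof}
By scale invariance, assume unit variance. Put $\beta=\sqrt{2/\pi}$, $M=\sqrt d+\beta n$ and $S_i=\sum_{j\ne i}|\langle u_i,w_j\rangle|$. Then $c_1=\|w_1\|/(\|w_1\|+S_1)$ and $v=\E c_1/d$. The claim is that $Y=Mc_1/\sqrt d$ satisfies $\E Y\to1$ along any sequence $n=n(d)$. It suffices to show that $Y\to1$ in probability and that $\E Y^2$ is bounded.

For a unit vector $u$, let $m(u)=\E|\langle u,w\rangle|$, where $w$ has IID entries with distribution $\mu$. The variable $\langle u,w\rangle$ has second moment one, so the Lindeberg central limit theorem gives $m(u)\to\beta$ as $\|u\|_\infty\to0$. Finite variance implies $\|w_1\|/\sqrt d\to1$ and $\|w_1\|_\infty/\sqrt d\to0$ in probability. Hence $m(u_1)\to\beta$ in probability. Given $u_1$, the sum $S_1$ has mean $(n-1)m(u_1)$ and variance at most $n$, and $n/M^2\le1/(4\beta\sqrt d)$. Therefore $(\|w_1\|+S_1)/M\to1$ and $Y\to1$ in probability.

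Let $\kappa=\E|w_{11}|/\sqrt3$. The Khintchine inequality $\E|\sum_k\varepsilon_kz_k|\ge\|z\|/\sqrt3$ and Jensen's inequality give, for every unit vector $u$,
\[
m(u)\ge\frac1{\sqrt3}\E\Big(\sum_ku_k^2w_{k1}^2\Big)^{1/2}\ge\frac1{\sqrt3}\E\sum_ku_k^2|w_{k1}|=\kappa.
\]
If $X_1,\dots,X_N\ge0$ are independent, with $\E X_j\ge\kappa$ and $\E X_j^2\le1$, then $\E e^{-tX_j}\le e^{-t\kappa+t^2/2}$ for $t\ge0$. Markov's inequality with $t=\kappa/2$ gives
\begin{equation}\label{eq:tail}
\Prob\Big(\sum_jX_j\le\kappa N/2\Big)\le e^{-\kappa^2N/8}.
\end{equation}
If $n\le\sqrt d$, then $Y\le2$. Otherwise $n\ge2$ and $Y\le M\le2n$. In that case, $Y\le8\|w_1\|/(\kappa\sqrt d)$ whenever $S_1>\kappa(n-1)/2$. By \eqref{eq:tail}, applied given $u_1$,
\[
\E Y^2\le64/\kappa^2+4n^2e^{-\kappa^2(n-1)/8},
\]
which is bounded.
\end{proof}

The shape-dependent constants $1/2$, $2/\pi$ and $3/4$ in \eqref{eq:old} are thus all replaced by the larger, sharp constant $\sqrt{2/\pi}\approx0.798$. The theorem also confirms that the Normal formula of \citet{Juston2025} is asymptotically correct. That formula is not exact at finite size: for $d=1$ it gives $1/(1+2(n-1)/\pi)$, whereas $\sum_ic_i=1$ and so $v=1/n$.

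\section{Residual Network Variance}

The residual block of \citet{Araujo2023} is
\[
h(x)=x-2WD^2\sigma(W^Tx+b),\qquad x\in\R^d,
\]
where $\sigma$ is the ReLU. Let the rescaling be regular, and let $b\in\R^n$ be independent of $W$, with symmetric IID entries of variance $\nu<\infty$. With $P=\bar W\bar W^T$ as before, define
\[
\rho=1-2nv+\frac1d\,\E\Big[\tr P^2+\sum_ic_i^2\Big].
\]

\begin{theorem}\label{thm:res}
For every $x$,
\[
\E\|h(x)\|^2=\rho\|x\|^2+\E\Big[2\nu\sum_ic_iD_{ii}^2\Big].
\]
If the bias has no atoms, the Jacobian $J$ of $h$ at $x$ satisfies $\E[J^TJ]=\rho I$. If $q=\one$, $\mu$ is as in Theorem~\ref{thm:finite}, and $d\to\infty$ with $n/d\to\gamma\in(0,\infty)$, then
\[
\rho=1-(1+o(1))\sqrt{2\pi/d}.
\]
\end{theorem}

\begin{proof}
Let $z_i=\langle w_i,x\rangle+b_i$. Since $2\sigma(z)=z+|z|$,
\[
h(x)=\big[(I-P)x-WD^2b\big]-\sum_iD_{ii}^2|z_i|w_i,\qquad J=[I-P]-\sum_i\sign(z_i)\,c_iu_iu_i^T,
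\]
where the second formula holds when no $z_i$ vanishes. Negating $(w_i,b_i)$ preserves the distribution, fixes the bracketed terms, and negates only the $i$th term of each sum. Averaging over these sign changes removes all cross terms. Averaging next over $b$ gives
\[
\E\|h(x)\|^2=x^T\Sigma x+\E\Big[2\nu\sum_ic_iD_{ii}^2\Big],\qquad \Sigma=\E\Big[(I-P)^2+\sum_ic_i^2u_iu_i^T\Big],
\]
and $\E[J^TJ]=\Sigma$ for an atomless bias. The matrix $\Sigma$ commutes with all signed permutation matrices, so it equals $(\tr\Sigma/d)I=\rho I$.

For the last claim, Theorem~\ref{thm:finite} gives $2nv=(1+o(1))\sqrt{2\pi/d}$. It remains to show that both sums in
\[
\tr P^2=\sum_ic_i^2+\sum_{i\ne j}G_{ij}^2D_{ii}^2D_{jj}^2
\]
have bounded expectation. In the notation of the previous proof, the first has expectation $nd\,\E Y^2/M^2=O(1)$. For the second, note that $T_{ii}\ge\|w_i\|S_i\ge d^{-1/2}S_i\sum_k|w_{ki}|$. By \eqref{eq:tail} and a union bound, all the $T_{ii}$ exceed $\kappa^2(n-1)\sqrt d/4$ outside an event of exponentially small probability. On the exceptional event, use $\tr P^2\le d$. Off it, use $\E G_{ij}^2=d$, which bounds the contribution by $16n/(\kappa^4(n-1))$.
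\end{proof}

Conditioning on the earlier blocks shows that $L$ independent blocks multiply the mean squared signal by exactly $\rho^L$ when the biases vanish. With atomless biases of any variance, the end-to-end Jacobian has mean squared Frobenius norm $d\rho^L$. In the regime of the last claim, $L/\sqrt d\to t$ gives $\rho^L\to e^{-\sqrt{2\pi}\,t}$. The skip connection therefore postpones the decay to depths of order $\sqrt d$, but does not remove it.

\section{Conclusion}

The decay of wide, diagonally rescaled 1-Lipschitz feedforward networks cannot be removed by any choice of symmetric IID weights. In the limit of large width, a square AOL matrix retains at most $1/2$ of the signal variance, and the best diagonal rescaling retains at most $1-1/e$. Both values are sharp, and the ReLU halves them. Standard distributions retain only a fraction of order $n^{-1/2}$ under AOL.

A remedy has to give up one of the hypotheses. An orthogonal $W$, whose entries are dependent, is left unchanged by AOL, and the normalization studied by \citet{Juston2026} is not diagonal. Symmetry cannot simply be omitted from Corollary~\ref{cor:decay} either, since AOL maps the square all-ones matrix to a projection that fixes the all-ones vector. Convolutional layers with shared weights, the behavior during training, and the true size of the error term in Theorem~\ref{thm:main}(a) are not settled here.

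\end{document}
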